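# Online Conformal Robustness Control from a Single Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main guarantee of Online Conformal Robustness Control (OCRC), which bounds the cumulative smoothed robustness violation on every data sequence. Proofs of such guarantees usually propose a barrier for the threshold and verify it by induction or contradiction. We instead read the bound from one update, the last one that raised the threshold. The three terms of this update are the three terms of the bound. The argument uses fewer assumptions, proves the full guarantee, and leads to the exact worst-case constant. We also derive the companion theorem on the penalty limit from a single inequality.

## 1 Introduction

A robust decision comes with a certificate, a number that its loss should seldom exceed. When data arrive sequentially and may be adversarial, the certificate must be corrected as violations occur. OCRC (Anonymous, 2026) does this by adding a threshold $q_t\ge0$ to it. If $s_t$ is the loss minus the uncorrected certificate and $v_t=s_t-q_t$, the threshold evolves as

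$$q_{t+1}=\big[q_t+\gamma(H_\sigma(v_t)-\alpha)\big]_+,\qquad q_1=0,$$

where $H_\sigma$ is a smoothed indicator and $\alpha$ is the tolerated violation rate.

The main theorem of that paper, its Theorem 2, concerns arbitrary data and a loss bounded by $B_\phi$. It asserts that

$$q_t\le M,\qquad \sum_{t=1}^T\big(H_\sigma(v_t)-\alpha\big)\le \frac M\gamma,\qquad M=2B_\phi-H_\sigma^{-1}(\alpha)+\gamma\max\{\alpha,1-\alpha\}.\tag{1}$$

Its proof takes $q_t\le M$ as an induction hypothesis, introduces a second level below $M$, and treats the two sides of that level separately.

However, neither level has to be known in advance. In the last round $\tau\le T$ that raises the threshold, substituting $q_\tau=s_\tau-v_\tau$ gives

$$q_{T+1}\le q_{\tau+1}=\underbrace{s_\tau}_{\le\,2B_\phi}-\underbrace{v_\tau}_{>\,H_\sigma^{-1}(\alpha)}+\;\gamma\underbrace{\big(H_\sigma(v_\tau)-\alpha\big)}_{\le\,1-\alpha}.$$

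Our contributions are the following.

1. We prove (1) from this display, with no invariant to guess and no two-case induction step. Earlier proofs are already short, so the saving in length is modest. The simplification is that an identity for one round replaces a verification over all rounds.
2. We show that the same identity gives the best possible constant.
3. We prove the penalty limit, Theorem 1 of Anonymous (2026), without Berge's maximum theorem or the two-case contradiction used there.

Our Theorems 1 and 2 are numbered to match that paper. No proof below relies on its results.

## 2 Related Works

**Online conformal prediction.** The mechanism behind (1) is due to Gibbs & Candès (2021, Lemma 4.1 and Proposition 4.1): an extreme threshold cannot move further outward, and a bounded threshold controls the summed feedback. They argue by contradiction, selecting an outward step beyond a barrier. This is the closest earlier proof, and ours can be viewed as a direct form of it. Lekeufack et al. (2024) derive a contradiction at the first crossing of a barrier. Angelopoulos et al. (2023, Proposition 2), Angelopoulos et al. (2025) and Li (2026) use induction. Under delayed feedback, Wang et al. (2026) examine the update that starts an excursion above a fixed level. For hard feedback, the overshoot factor $1-\alpha$ already appears in Angelopoulos et al. (2024, Lemma 1). Smoothed feedback is discussed by Wu et al. (2025).

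**Queues and long-run constraints.** The projected update has the form of the recursion of Lindley (1952). Bounding cumulative violation by the final queue length is standard; see, for example, Yu et al. (2017, Lemma 3). Looking back to the last occurrence of an event is also a familiar device in queueing, and we claim no novelty for it.

**Penalty methods.** Our proof of Theorem 1 follows the textbook limit-point argument for exterior penalties (Nocedal & Wright, 2006, Theorem 17.1). We adapt it by testing the inner maximum at $q=\kappa^{-1/2}$, so that continuity of the maximized penalty is never needed.

## 3 Online Conformal Robustness Control

### 3.1 Problem Setup

Let $(X_t,Y_t)_{t\ge1}$ be any sequence in $\mathcal X\times\mathcal Y$. A parameter $\theta\in\Theta$ specifies nonempty prediction sets $\mathcal U_\theta(x)\subseteq\mathcal Y$. For a loss $\phi$, these give the decision and certificate

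$$z_\theta(x)\in\arg\min_{z\in\mathcal Z}\max_{y\in\mathcal U_\theta(x)}\phi(y,z),\qquad r_\theta(x)=\max_{y\in\mathcal U_\theta(x)}\phi(y,z_\theta(x)).$$

The margin in round $t$ is $s_t=\phi(Y_t,z_{\theta_t}(X_t))-r_{\theta_t}(X_t)$.

### 3.2 The external threshold

Fix $\alpha\in(0,1)$ and $\gamma,\sigma>0$, and let $H_\sigma(u)=H(u/\sigma)$. OCRC reports the certificate $r_{\theta_t}(X_t)+q_t$ and sets

$$v_t=s_t-q_t,\qquad g_t=H_\sigma(v_t)-\alpha,\qquad q_{t+1}=\max\{0,\,q_t+\gamma g_t\}.\tag{2}$$

In the notation of Anonymous (2026), $v_t=V_t(\theta_t,q_t)$ and $g_t=g_t(\theta_t,q_t)$. The parameter $\theta_t$ follows projected gradient steps on functions of the form

$$\mathcal L_\kappa(\theta,q)=f(\theta)+\kappa\int_0^q g(\theta,q')\,\mathrm dq',\qquad\kappa>0,$$

where $f$ is the certificate and $g$ is the smoothed violation minus $\alpha$. The first theorem relates this objective to the constrained problem.

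**Theorem 1.** *Let $\Theta$ be a compact metric space. Let $f:\Theta\to\mathbb R$ and $g:\Theta\times[0,\infty)\to\mathbb R$ be continuous, with $g$ nonincreasing in $q$. Suppose that $D=\{\theta:g(\theta,0)\le0\}$ is nonempty, and put $f^*=\min_Df$. Let $\theta_\kappa^*$ minimize $\sup_{q\ge0}\mathcal L_\kappa(\cdot,q)$, with value $f_\kappa^*$. As $\kappa\to\infty$:*

1. *$f_\kappa^*\to f^*$, and every limit point of $\theta_\kappa^*$ minimizes $f$ on $D$. In particular, $\theta_\kappa^*\to\theta^*$ if this minimizer $\theta^*$ is unique.*
2. *If $g$ is strictly decreasing in $q$, then any maximizers $q_\kappa^*$ of $\mathcal L_\kappa(\theta_\kappa^*,\cdot)$ tend to $0$.*

**Remark 1.** The original statement refers to "the" optimal solution and to a decreasing $g$. We have made uniqueness and strictness explicit where they are used. Section 5.1 shows that strictness cannot be dropped.

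## 4 Theoretical Results

The main theorem needs only the following parts of Assumptions 1–3 of Anonymous (2026).

**Assumption 1.** *$|\phi|\le B_\phi$. Consequently, $s_t\le2B_\phi$ for all $t$.*

**Assumption 2.** *$H:\mathbb R\to[0,1]$ is nondecreasing, and $u_\alpha$ is a number with $H_\sigma(u_\alpha)=\alpha$.*

For invertible $H$, we have $u_\alpha=H_\sigma^{-1}(\alpha)=\sigma H^{-1}(\alpha)$.

**Theorem 2 (main theorem).** *Let Assumptions 1 and 2 hold and let $q_1=0$. For all data, all parameters $(\theta_t)$ and every $T\ge0$, the recursion (2) satisfies*

$$\gamma\sum_{t=1}^Tg_t\;\le\;q_{T+1}\;\le\;Q:=\big[2B_\phi-u_\alpha+\gamma(1-\alpha)\big]_+.$$

The proof is in Appendix A.2.

**Remark 2.** Since $Q\le M$ whenever $M\ge0$, Theorem 2 contains both inequalities in (1). The condition $M\ge0$ is implicit in (1), which otherwise fails at $q_1=0$. The asymptotic form of the original theorem also follows:

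$$\Big[\sum_{t=1}^Tg_t\Big]_+\le\frac{2B_\phi+\sigma|H^{-1}(\alpha)|+\gamma}{\gamma}=O(\gamma^{-1})$$

for $\sigma=o(1)$ and bounded $\gamma$.

The proof bounds the two terms involving $v_\tau$ separately. Keeping them together gives the exact worst case.

**Proposition 1.** *Suppose also that $H$ is continuous and strictly increasing, and that $|u_\alpha|<2B_\phi$. Over all problems satisfying Assumption 1, all data and all $T$, the suprema of $q_{T+1}$ and of $\gamma\sum_{t=1}^Tg_t$ both equal*

$$Q^*=\max_{u_\alpha\le v\le2B_\phi}\big\{2B_\phi-v+\gamma(H_\sigma(v)-\alpha)\big\}.$$

For example, if $H$ is $L_H$-Lipschitz and $\gamma L_H\le\sigma$, then $\gamma(H_\sigma(v)-\alpha)\le v-u_\alpha$ on this range, so $Q^*=2B_\phi-u_\alpha$.

Finally, we pass from smoothed violations to actual ones. Part (a) below is the conclusion that Anonymous (2026) reaches by combining its Theorems 2 and 5. Part (b) requires no further condition on the data.

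**Corollary 1.** *Work under the hypotheses of Theorem 2, with $T\ge1$.*

*(a) Let $C_H,c_H,\rho,\epsilon_\sigma\ge0$. Suppose that $\mathbf 1\{u>0\}\le H_\sigma(u)+C_H\mathbf 1\{|u|\le c_H\sigma\}+\epsilon_\sigma$ for all $u$, and that at most a fraction $\rho c_H\sigma$ of the rounds have $|v_t|\le c_H\sigma$. Then*

$$\frac1T\sum_{t=1}^T\mathbf 1\{v_t>0\}\le\alpha+\frac Q{\gamma T}+C_H\rho c_H\sigma+\epsilon_\sigma.$$

*(b) For every $\delta$ with $H_\sigma(\delta)>0$,*

$$\frac1T\sum_{t=1}^T\mathbf 1\{v_t>\delta\}\le\frac1{H_\sigma(\delta)}\Big(\alpha+\frac Q{\gamma T}\Big).$$

## 5 Examples

### 5.1 Strict monotonicity in the penalty limit

Take $\Theta=[0,1]$, $f(\theta)=-\theta$ and $g(\theta,q)=\theta^2(1-q)$. Then $g$ is nonincreasing in $q$, $D=\{0\}$, and $\sup_q\mathcal L_\kappa(\theta,q)=-\theta+\kappa\theta^2/2$.

**Result 1.** For every $\kappa\ge1$, we have $\theta_\kappa^*=1/\kappa$ and $q_\kappa^*=1$. Weak monotonicity therefore does not give $q_\kappa^*\to0$.

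### 5.2 Robustness and stationarity

We do not reprove Theorems 3 and 4 of Anonymous (2026), which concern the efficiency of $\theta_t$. The latter needs a modified statement. It claims that, for stationary data, the average of $\mathbb E\|\nabla\Phi(\theta_t)\|^2$ vanishes, where $\Phi$ is the expected objective maximized over $q$.

Take $\Theta=[0,1]$, $\mathcal Y=[-1,1]$, a single decision, $\phi(y,z)=y$, $\mathcal U_\theta=[-1,\theta]$ and $Y_t\equiv-1$. For small $\sigma$, we have $g(\theta,q)=H_\sigma(-1-\theta-q)-\alpha<0$ everywhere.

**Result 2.** Here $\Phi(\theta)=\theta$, so $\|\nabla\Phi(\theta_t)\|=1$ in every round. A stationarity guarantee must account for the boundary of $\Theta$. Theorem 2 is unaffected, since it holds for arbitrary $(\theta_t)$.

## 6 Conclusion

Long-run robustness of OCRC follows from a telescoping sum and the equation of the last upward update. That equation explains each term in the bound and determines the optimal constant. It does not involve the rule for choosing $\theta_t$, so the guarantee survives any change to that rule.

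## 7 AI Use Statement

This note, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A Proofs

### A.1 Proof of Theorem 1

For $\theta\in D$ we have $g(\theta,\cdot)\le0$, so $\sup_q\mathcal L_\kappa(\theta,q)=f(\theta)$. Together with the monotonicity of $g$, this gives, for every $q\ge0$,

$$f(\theta_\kappa^*)+\kappa q\,g(\theta_\kappa^*,q)\le\mathcal L_\kappa(\theta_\kappa^*,q)\le f_\kappa^*\le f^*.\tag{3}$$

By compactness, it suffices to prove the claims along sequences $\kappa\to\infty$ for which $\theta_\kappa^*$ converges, say to $\bar\theta$.

Taking $q=\kappa^{-1/2}$ in (3) gives $g(\theta_\kappa^*,\kappa^{-1/2})\le\kappa^{-1/2}(f^*-\min_\Theta f)$. In the limit $g(\bar\theta,0)\le0$, so $\bar\theta\in D$. Taking $q=0$ now gives

$$f(\theta_\kappa^*)\le f_\kappa^*\le f^*\le f(\bar\theta).$$

The left end converges to the right end, which proves part 1.

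For part 2, fix $\delta>0$. Since $g(\bar\theta,\delta)<g(\bar\theta,0)\le0$, eventually $g(\theta_\kappa^*,\delta)<0$. Then $\mathcal L_\kappa(\theta_\kappa^*,\cdot)$ is strictly decreasing on $[\delta,\infty)$, so its maximizers exist and lie in $[0,\delta]$. ∎

### A.2 Proof of Theorem 2

Summing $\gamma g_t\le q_{t+1}-q_t$ gives the first inequality.

For the second, let $\tau\le T$ be the last round with $q_{\tau+1}>q_\tau$; if there is none, then $q_{T+1}=0\le Q$. In round $\tau$ the projection is inactive and $H_\sigma(v_\tau)>\alpha$, so $v_\tau>u_\alpha$. Hence

$$q_{T+1}\le q_{\tau+1}=s_\tau-v_\tau+\gamma\big(H_\sigma(v_\tau)-\alpha\big)\le2B_\phi-u_\alpha+\gamma(1-\alpha).\qquad∎\tag{4}$$

### A.3 Proof of Proposition 1

We have $Q^*\ge2B_\phi-u_\alpha>0$. The upper bound follows from the equality in (4), because $u_\alpha<v_\tau\le s_\tau\le2B_\phi$.

For the lower bound, let $\Theta$ and $\mathcal Z$ be singletons. Take $\mathcal X=\mathcal Y=[-B_\phi,B_\phi]$, $\phi(y,z)=y$ and $\mathcal U_\theta(x)=\{x\}$. Then $s_t=Y_t-X_t$ can be any number in $[-2B_\phi,2B_\phi]$.

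Fix $v\in(u_\alpha,2B_\phi]$. Since $H_\sigma(v)>\alpha$, for large $n$ the intermediate value theorem gives $w\in[u_\alpha,v]$ with

$$\gamma(H_\sigma(w)-\alpha)=d:=(2B_\phi-v)/n.$$

Choose $s_t=w+(t-1)d$ for $t\le n$, and $s_{n+1}=2B_\phi$. These margins lie in $[u_\alpha,2B_\phi]$, so they are admissible. Each of the first $n$ rounds has $v_t=w$ and adds $d$ to the threshold. Thus $q_{n+1}=2B_\phi-v$ and $v_{n+1}=v$. The projection is never active, so

$$\gamma\sum_{t=1}^{n+1}g_t=q_{n+2}=2B_\phi-v+\gamma(H_\sigma(v)-\alpha).$$

By continuity, the supremum over $v\in(u_\alpha,2B_\phi]$ is $Q^*$. ∎

### A.4 Proof of Corollary 1

Theorem 2 gives $\frac1T\sum_{t=1}^TH_\sigma(v_t)\le\alpha+Q/(\gamma T)$. For (a), average the assumed inequality at $u=v_1,\dots,v_T$. For (b), average $H_\sigma(\delta)\mathbf 1\{v_t>\delta\}\le H_\sigma(v_t)$. ∎
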